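\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Polynomial Differential Systems Remove Only\\
Apparent Singularities of Holonomic Functions,\\
with an Application to the Fisher-Bingham Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\def\CC{{\bf C}}
\def\RR{{\bf R}}
\def\QQ{{\bf Q}}
\def\RN{\RR_{\rm Noe}}
\def\RNE{\RR_{\rm Noe,exp}}
\def\RA{\RR_{\rm an}}
\def\RAE{\RR_{\rm an,exp}}
\def\val{\mathop{\rm val}}
\def\QED{Q.E.D. \bigbreak}

\begin{document}
\maketitle

Let $f$ be a holonomic function which is holomorphic at a given point.
We prove that $f$ belongs to a nonsingular polynomial differential system at
this point, linear or not and of any size, if and only if its minimal linear
system over the algebraic functions has at most an apparent singularity there.
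For real analytic $f$, we also give the exact criterion when $\exp$, $\log$ and
all first-order definable operations are allowed in addition.
For the Fisher-Bingham integral on the unit sphere, each criterion holds at a
real parameter exactly when the matrix parameter has distinct eigenvalues.

\section{Introduction}

An analytic function $f(z_1,\ldots,z_d)$ is {\it holonomic} if its partial
derivatives span a finite dimensional vector space over $\CC(z)$.
The holonomic gradient descent of Sei, Takayama, Takemura, Nakayama, Nishiyama,
Noro and Ohara \cite{HGD} minimizes such a function without evaluating it afresh
at each step. It collects finitely many derivatives in a vector $G$ and
transports $G$ by a Pfaffian system $\partial_iG=P_iG$.
The matrices $P_i$ may have poles even when $f$ is entire.
For this reason the singular locus is cut out of the search domain in
\cite{HGD}, and Section 5 of that paper asks for a stable way to cross it.

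Some poles disappear after a change of the basis $G$.
When they do not, many remedies are still conceivable.
One may add unknowns, pass to nonlinear equations, change the variables,
or describe $f$ implicitly. We determine when such remedies exist.

Let us make the question precise. A function $f$ is {\it Noetherian at} $z^\circ$
if it is the first entry of a vector $\varphi=(\varphi_1,\ldots,\varphi_N)$,
holomorphic near $z^\circ$, such that
\begin{equation}\label{eq:noe}
 \partial_i\varphi=Q_i(z,\varphi),\qquad i=1,\ldots,d,
\end{equation}
where the entries of $Q_i$ are polynomials over $\CC$ (see \cite{GK}).
The size $N$ and the degrees are arbitrary.
Rational right-hand sides without a pole at $(z^\circ,\varphi(z^\circ))$ give
the same notion, since the inverse of a denominator can be added as an unknown.

We prove three main results.
\begin{enumerate}
\item A holonomic function holomorphic at $z^\circ$ is Noetherian there if and
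only if all solutions of its minimal linear system with algebraic coefficients
are holomorphic there (Theorem \ref{th:noe}, Section \ref{sec:noe}).
In that case a change of basis already removes the poles.
Otherwise $\varphi$ blows up on approaching $z^\circ$, whichever system
(\ref{eq:noe}) we use.
\item Let us allow everything that is first-order definable from $\exp$ and from
real solutions of systems (\ref{eq:noe}) on compact boxes.
This includes implicit functions, limits and blow-ups.
A real analytic holonomic germ is obtained in this way if and only if all
solutions of the same minimal system are Puiseux series along nearby real
semialgebraic arcs leaving the singular locus
(Theorem \ref{th:def}, Section \ref{sec:def}).
\item For the Fisher-Bingham integral on $S^n$, $n\ge1$, both conditions hold at
a real parameter $(x,y)$ if $x$ has distinct eigenvalues, and both fail otherwise
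(Theorem \ref{th:fb}, Section \ref{sec:fb}).
\end{enumerate}
Section \ref{sec:app} treats other exponential families and the modular function $j$.
The Appendix collects the facts on definability which we use.

These results concern exact descriptions of $f$ by finitely many equations.
They do not exclude evaluating $f$ at a singular point by a series, by quadrature
or by a Cauchy integral, and they do not exclude going around that point.

The removal of apparent singularities by {\it linear} equations is well
understood \cite{Tsai}, \cite{CKLZ}, and the implication (2)$\Rightarrow$(3) of
Theorem \ref{th:noe} is essentially known.
The new points are the converse for nonlinear systems and Theorem \ref{th:def}.
Solutions of (\ref{eq:noe}) also occur as constructible differentially algebraic
series \cite{BR} and as outputs of the analog computer \cite{GC}.
A known obstruction is arithmetic (cf.\ \cite{BR}): their derivatives at $z^\circ$
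lie in a finitely generated ring.
This excludes $\sinh z/z$ at $0$, but not the Bessel function $I_0$.
For the Fisher-Bingham integral, Pfaffian systems in any dimension are given in
\cite{KNNT}, and multiple eigenvalues are treated by separate systems in \cite{KS}.

Our method is to differentiate solutions with respect to their initial values,
to all orders. This idea is familiar from the higher variational equations of
Morales-Ruiz, Ramis and Sim\'o \cite{MRS}.
Proving non-definability through implicit equations follows Bianconi \cite{Bia}
and Jones, Kirby, Le Gal and Servi \cite{JKLS}.

\section{Nonsingular Systems for Holonomic Functions}\label{sec:noe}

Let $f\ne0$ be holonomic and holomorphic on a connected open set
$\Omega\subset\CC^d$. We call finitely many derivatives of $f$ {\it dependent} if,
on some nonempty open subset, they satisfy a nontrivial linear relation whose
coefficients are algebraic functions of $z$.
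Such a relation can be continued along all paths in $\Omega$ avoiding a suitable
algebraic hypersurface, so the choice of the open subset plays no role.

Take monomials $s_1=1,s_2,\ldots,s_r$ in $\partial_1,\ldots,\partial_d$ such that
the entries of $G=(s_1f,\ldots,s_rf)^T$ form a maximal independent family.
Every derivative of $f$ is a combination of these entries with unique algebraic
coefficients. By uniqueness the coefficients are single valued, hence meromorphic
on $\Omega$. In particular,
\begin{equation}\label{eq:pf}
 \partial_iG=P_iG,\qquad i=1,\ldots,d,
\end{equation}
with $P_i$ algebraic and meromorphic on $\Omega$.
We call (\ref{eq:pf}) the {\it reduced Pfaffian system} of $f$.
When $\Omega=\CC^d$, all these coefficients are rational, and (\ref{eq:pf}) is the
usual Pfaffian system of the full annihilator of $f$.

A {\it conjugate} of $f$ is the first entry of a local solution of (\ref{eq:pf}).
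By the same uniqueness, the conjugates are the functions satisfying every linear
differential equation with algebraic coefficients which $f$ satisfies.
Outside the poles they form a vector space of dimension $r$.
We say that $z^\circ\in\Omega$ is {\it at most an apparent singularity} if there are
$r$ linearly independent conjugates holomorphic near $z^\circ$.

\begin{theorem}\label{th:noe}
Let $f\neq0$ be holonomic and holomorphic on $\Omega$, and let $z^\circ\in\Omega$.
The following conditions are equivalent.
\begin{enumerate}
\item[(1)] $f$ is Noetherian at $z^\circ$.
\item[(2)] $z^\circ$ is at most an apparent singularity of the reduced Pfaffian system.
\item[(3)] There is a vector $G'$ of $r$ derivatives of $f$ with
$\partial_iG'=P_i'G'$ and $f=aG'$, where the entries of $P'_i$ and of the row
vector $a$ are algebraic and holomorphic at $z^\circ$.
\end{enumerate}
If $f$ is entire, the entries in {\rm (3)} are rational functions.
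\end{theorem}

\begin{example}\rm
Algebraic coefficients are needed in general.
The function $f=\exp(1/(1+\sqrt{1+z}))$ has $r=1$ and is Noetherian at $0$.
Its minimal equation over $\CC(z)$ also has the solution
$\exp(1/(1-\sqrt{1+z}))$, which has an essential singularity at $0$.
\end{example}

Two lemmas are needed, and we prove them after the theorem.
The first places a solution of (\ref{eq:noe}) in a family.
It does not assume that (\ref{eq:noe}) is integrable.

\begin{lemma}\label{lem:family}
Let $\varphi$ be a holomorphic solution of {\rm(\ref{eq:noe})} near $z^\circ$.
There are an integer $p\ge0$, a family of solutions $\Phi(z,c)$ holomorphic near
$(z^\circ,0)\in\CC^d\times\CC^p$, and polynomials $e=(e_1,\ldots,e_{N-p})$ in
$z$ and $X=(X_1,\ldots,X_N)$ such that
\[
 \Phi(z,0)=\varphi(z),\qquad e(z,\Phi(z,c))=0 .
\]
Moreover $\partial\Phi/\partial c$ has rank $p$ at $(z^\circ,0)$, and
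$\partial e/\partial X$ has rank $N-p$ at $(z^\circ,\varphi(z^\circ))$.
\end{lemma}

The second lemma extracts all conjugates from such a family.
We state it for an abstract field, because we use it again in Section \ref{sec:def}.

\begin{lemma}\label{lem:key}
Let $L\supset\CC(z)$ be a field with commuting derivations
$\partial_1,\ldots,\partial_d$ which extend the usual ones and have $\CC$ as their
field of common constants. Let $K$ be the algebraic closure of $\CC(z)$ in $L$.
Let $U\in L[[c_1,\ldots,c_p]]^m$ and $u=U(0)$. Assume the following, where
$X=(X_1,\ldots,X_m)$ and $\partial_i$ acts on the coefficients of $U$.
\begin{enumerate}
\item[(a)] $\partial_iU=Q_i(z,U)$, where the entries of $Q_i$ lie in $\CC[z,X,1/q]$
for a polynomial $q$ with $q(z,u)\ne0$.
\item[(b)] $(\partial U/\partial c)(0)$ has rank $p$.
\item[(c)] There are $e_1,\ldots,e_{m-p}\in\CC[z,X]$ with $e(z,U)=0$ such that
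$(\partial e/\partial X)(z,u)$ has rank $m-p$.
\end{enumerate}
Suppose that $s_1u_1,\ldots,s_ru_1$ are linearly independent over $K$, where the
$s_j$ are monomials in the $\partial_i$.
Then the $\CC$-span of the coefficients of $U_1$ contains $r$ elements, linearly
independent over $\CC$, which are annihilated by every operator in
$K\langle\partial\rangle$ annihilating $u_1$.
\end{lemma}

{\it Proof of Theorem \ref{th:noe}}\/.
(1)$\Rightarrow$(2). Let $L$ be the field of meromorphic germs at $z^\circ$, and let
$U$ be the Taylor expansion in $c$ of the family of Lemma \ref{lem:family}.
Its coefficients are holomorphic at $z^\circ$, and the entries of $P_i$ lie in $K$.
Lemma \ref{lem:key} gives $r$ independent conjugates holomorphic at $z^\circ$.

(2)$\Rightarrow$(3). Let $g_1,\ldots,g_r$ be such conjugates.
Their Taylor series are linearly independent. Hence there are monomials
$s_1',\ldots,s_r'$ such that $W=(s_j'g_l)_{j,l}$ is invertible at $z^\circ$.
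The entries of $G'=(s'_jf)_j$ are independent, because a relation among them would
hold for each column of $W$.
Thus $\partial_iG'=P_i'G'$ and $f=aG'$ with algebraic coefficients, which are
rational if $f$ is entire. These identities hold for the conjugates too. Therefore
\[
 P_i'=(\partial_iW)W^{-1},\qquad a=(g_1,\ldots,g_r)W^{-1}
\]
are holomorphic at $z^\circ$.

(3)$\Rightarrow$(1). By the construction of Artin and Mazur \cite{AM}, finitely many
algebraic functions holomorphic at $z^\circ$ come from regular functions on an
affine variety \'etale over $\CC^d$, through a local section.
The $\partial_i$ extend to the coordinate ring of this variety.
Generators of this ring, together with $f$ and the entries of $G'$, satisfy a
system (\ref{eq:noe}).
\QED

{\it Proof of Lemma \ref{lem:family}}\/.
Let $V\subset\CC^{d+N}$ be the Zariski closure of the graph of the germ $\varphi$.
Put
\[
 D_i=\frac{\partial}{\partial z_i}+\sum_jQ_{ij}\frac{\partial}{\partial X_j}.
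\]
The ideal of $V$ is stable under $D_i$. Hence the local flow of $D_i$ preserves
$V$, and also the singular locus of $V$.
These flows sweep out the graph from the point $b=(z^\circ,\varphi(z^\circ))$.
If $b$ were singular, the graph would lie in the singular locus, although it is
Zariski dense in $V$. So $V$ is smooth at $b$.

The brackets $[D_i,D_j]$ vanish on the graph, hence on $V$.
Since $D_iz_j=\delta_{ij}$, the projection $V\to\CC^d$ is a submersion at $b$.
Let $c\in\CC^p$ be local coordinates on its fiber, centered at $b$.
Moving this fiber by the commuting flows gives $\Phi$.
For $e$, take $N-p$ elements of the ideal of $V$ with independent differentials
at $b$. The kernel of $\partial e/\partial X$ at $b$ is the tangent space of the
fiber, so its dimension is $p$.
\QED

{\it Proof of Lemma \ref{lem:key}}\/.
Put $A_K=K[X,1/q]$ and $A=L[X,1/q]$.
Let $\mathfrak p\subset A_K$ and $\mathfrak m\subset A$ be the kernels of evaluation
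at $u$. For $k\ge1$, put $B_k=\CC[c]/(c)^k$ and consider the homomorphism of
$L$-algebras
\[
 \pi_k:A\longrightarrow L\otimes_\CC B_k,\qquad X\mapsto U .
\]
It is surjective by (b), and its kernel contains $(e)+\mathfrak m^k$.
By (c), the maximal ideal of $A/((e)+\mathfrak m^k)$ is generated by $p$ elements.
So this quotient has dimension at most $\dim_\CC B_k$ over $L$, and the kernel
equals $(e)+\mathfrak m^k$.
Put $J_k=\pi_k(\mathfrak pA)$. Since the $e_l$ lie in $\mathfrak p$, we have
\begin{equation}\label{eq:preimage}
 \pi_k^{-1}(J_k)=\mathfrak pA+\mathfrak m^k .
\end{equation}

By (a), for each $h\in A_K$ there is $h'\in A_K$ with $\partial_i(h(U))=h'(U)$.
Setting $c=0$, we see that $h\in\mathfrak p$ implies $h'\in\mathfrak p$.
Hence $J_k$ is stable under every $\partial_i$.
Take the basis of $J_k$ in reduced echelon form with respect to the monomials in $c$.
A derivative of a basis vector lies in $J_k$ and vanishes at all pivot positions,
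so it is zero. Therefore $J_k=L\otimes N_k$ for a $\CC$-subspace $N_k\subset B_k$.

For a linear form $\lambda:B_k\to\CC$ vanishing on $N_k$, put
$g_\lambda=(1\otimes\lambda)\pi_k(X_1)$.
This is a $\CC$-linear combination of coefficients of $U_1$.
For $\ell\in K\langle\partial\rangle$, write $\ell U_1=h_\ell(U)$ with $h_\ell\in A_K$.
Then
\[
 h_\ell(u)=\ell u_1,\qquad \ell g_\lambda=(1\otimes\lambda)\pi_k(h_\ell).
\]
If $\ell u_1=0$, then $h_\ell\in\mathfrak p$, and so $\ell g_\lambda=0$.

It remains to show that the vectors $(s_1g_\lambda,\ldots,s_rg_\lambda)$, for all
$k$ and $\lambda$, span $L^r$.
Suppose that $a_j\in L$ and $\sum_ja_js_jg_\lambda=0$ for all $k$ and $\lambda$.
Then $h=\sum_ja_jh_{s_j}$ satisfies $\pi_k(h)\in J_k$.
By (\ref{eq:preimage}), $h\in\mathfrak pA+\mathfrak m^k$ for all $k$.

The extension $L/K$ is regular, since $K$ is algebraically closed in $L$ and the
characteristic is zero. Hence
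$A/\mathfrak pA=(A_K/\mathfrak p)\otimes_KL$ is a Noetherian domain.
Krull's intersection theorem gives $h\in\mathfrak pA$, that is,
$\sum_j(s_ju_1)\otimes a_j=0$.
The $s_ju_1$ are independent over $K$, so all $a_j$ vanish.
\QED

For numerical integration the theorem has the following meaning.

\begin{corollary}\label{cor:blow}
Suppose that the conditions of Theorem \ref{th:noe} fail at $z^\circ$.
Let {\rm(\ref{eq:noe})} be any system of degree at most $D$, where $D\ge2$.
There is $C>0$ such that, for every $z$ near $z^\circ$ and every solution $\varphi$
defined near $z$ with $\varphi_1=f$,
\[
 1+|\varphi(z)|\ \ge\ C\,|z-z^\circ|^{-1/(D-1)} .
\]
\end{corollary}

{\it Proof}\/.
Put $\rho=1+|\varphi(z)|$. The $Q_i$ are $O(\rho^D)$ for $|X|\le2\rho$.
Solving successively in the $d$ coordinate directions, we extend $\varphi$
holomorphically to a polydisc in $\Omega$ with center $z$ and radius
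$C'\rho^{1-D}$, where $C'>0$ does not depend on $z$ or $\varphi$.
By the identity theorem, the extension solves (\ref{eq:noe}) and has first entry $f$.
Thus the polydisc does not contain $z^\circ$.
\QED

\section{Definable Holonomic Functions}\label{sec:def}

The function $\sinh z/z$ has the conjugate $e^z/z$, so it is not Noetherian at $0$.
It is nevertheless a quotient of Noetherian functions.
We now allow this operation and many others.

Let $\RN$ be the real field, with all real constants, expanded by the restrictions
to cubes $[-1,1]^k$ of the entries of all real solutions of real systems
(\ref{eq:noe}) which are analytic near the cube. Here $k$ is arbitrary.
Let $\RNE$ be its expansion by $\exp$ on the whole line.
The Appendix recalls what it means for a function to be definable in these structures.

Let $f\neq0$ be holonomic and real analytic near $z^\circ\in\RR^d$, and let $\Omega$
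be a small complex neighborhood of $z^\circ$.
Since the entries of $P_i$ are algebraic, there is a nonzero real polynomial $\Delta$
such that all $\Delta P_i$ are holomorphic on $\Omega$. We fix one.
A {\it Puiseux series} is a convergent series in $t^{1/N}$, for some $N$, with
complex coefficients and finitely many negative powers.

\begin{theorem}\label{th:def}
For such $f$, the following conditions are equivalent.
\begin{enumerate}
\item[(1)] $f$ is definable in $\RN$ on a neighborhood of $z^\circ$.
\item[(2)] $f$ is definable in $\RNE$ on a neighborhood of $z^\circ$.
\item[(3)] There is a real neighborhood $\Omega'$ of $z^\circ$ with the following
property. Let $\gamma:[0,1]\to\Omega'$ be continuous and semialgebraic, with
$\Delta(\gamma(t))\ne0$ for $t>0$. Then every conjugate of $f$, continued along
$\gamma$, is a Puiseux series in $t$ for small $t>0$.
\end{enumerate}
\end{theorem}

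We use the field $H$ of germs of $\RAE$-definable functions of
$w=(w_1,\ldots,w_d)$ on thin cells, which is described in the Appendix.
Its subfield $H_{\rm an}$ consists of the germs definable in $\RA$.
For $S\subset H$, let $\langle S\rangle$ be the closure of $S$ under the functions
definable in $\RN$.
The next lemma shows that $\exp$ is of no help for subanalytic germs.
Its proof, given after that of the theorem, adapts the construction of
exponential closures in \cite{DMM}.

\begin{lemma}\label{lem:exp}
If an element of $H_{\rm an}$ is the germ of a function definable in $\RNE$, then it
lies in $\langle w\rangle$.
\end{lemma}

{\it Proof of Theorem \ref{th:def}}\/.
The implication (1)$\Rightarrow$(2) is trivial.

(2)$\Rightarrow$(3). Let $\Omega'$ be an open ball on which $f$ is analytic and
definable. We may assume that $\gamma$ is not constant near $0$.
After permuting coordinates, we parametrize the beginning of the arc by
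$w_1=\pm(z_1-\gamma_1(0))>0$ and write it as $z_j=\beta_j(w_1)$, $j\ge2$.
Put $w_j=z_j-\beta_j(w_1)$.
This change of coordinates is semialgebraic, so $\langle z\rangle=\langle w\rangle$.
Let $L=H_{\rm an}[\sqrt{-1}]$, with the derivations $\partial/\partial z_i$.
Its constants are $\CC$, because thin cells are connected.
The germ of $f$ lies in $H_{\rm an}$, and hence in $\langle z\rangle$ by
Lemma \ref{lem:exp}.

By Fact \ref{fact:implicit}, $f$ is the first entry of a solution
$v\in\langle z\rangle^m$ of equations
\[
 \mathcal E(z,v):=E\bigl(z,v,\varphi(\tau(z,v))\bigr)=0,\qquad
 \det\frac{\partial\mathcal E}{\partial v}(z,v)\ne0 .
\]
Here $E(z,v,X)$ is a vector of $m$ polynomials, $\varphi$ solves a polynomial system
of size $N$ near $[-1,1]^{d+m}$, and $\tau$ applies $a\mapsto2a/(1+a^2)$ to each
coordinate. The germ $\tau(z,v)$ has a limit $\xi^\circ$ in the cube.
Lemma \ref{lem:family}, applied to $\varphi$ at $\xi^\circ$, gives a family
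$\Phi(\xi,c)$ with $p$ parameters, and polynomials $e(\xi,X)$.

All derivatives of $\Phi$, evaluated at $(\tau(z,v),0)$, belong to $L$.
Thus Taylor's formula defines $\Phi(\tau(z,V),c)\in L[[c]]^N$ for every
$V\in L[[c]]^m$ with $V(0)=v$, and the chain rule holds.
By the formal implicit function theorem, there is such a $V$ with
\[
 E(z,V,W)=0,\qquad W=\Phi(\tau(z,V),c).
\]
We check the hypotheses of Lemma \ref{lem:key} for $U=(V,W)$.

For (a), differentiate these two equations by $z_i$ and use the polynomial system
satisfied by $\Phi$. We obtain linear equations for $\partial_iV$ whose coefficients
are rational in $(z,U)$, with denominators arising only from $\tau$.
Their matrix at $c=0$ is $\partial\mathcal E/\partial v$.
Solving them expresses $\partial_iV$, and then $\partial_iW$, in the required form.

For (c), take the $m+N-p$ equations $E(z,v,X)=0$ and $e(\tau(z,v),X)=0$, with
denominators cleared. Write a tangent vector at $U(0)$ as $(\dot v,\dot X)$, and put
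\[
 \delta=\dot X-\frac{\partial(\varphi\circ\tau)}{\partial v}\,\dot v .
\]
Since $e(\xi,\varphi(\xi))$ vanishes identically, the linearized equations are
\[
 \frac{\partial e}{\partial X}\,\delta=0,\qquad
 \frac{\partial\mathcal E}{\partial v}\,\dot v+\frac{\partial E}{\partial X}\,\delta=0 .
\]
The first has a $p$-dimensional space of solutions $\delta$, and the second
determines $\dot v$. So the rank is $m+N-p$.
For the columns of $(\partial U/\partial c)(0)$, the vectors $\delta$ are the columns
of $\partial\Phi/\partial c$. They are independent, which gives (b).

Lemma \ref{lem:key} now gives $r$ independent conjugates in $L$.
For small $\eta>0$ and large $M$, the tube
\[
 0<w_1<\eta,\qquad |w_j|<w_1^M\quad(j\ge2)
\]
lies in $\Omega'$ and avoids $\Delta=0$.
It is simply connected, so the conjugates are single valued on it.
We have shown that each of them agrees on a thin cell with a function definable in $\RA$.
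Its restriction to the arc is the iterated limit of this function as
$w_d,\ldots,w_2\to0^+$. Hence the restriction is definable in $\RA$, and it is a
Puiseux series by Fact \ref{fact:an}.

(3)$\Rightarrow$(1). By Hironaka's theorem \cite{Hir}, there are a smooth real
variety $Y$ and a proper birational morphism $\sigma$ from $Y$ to affine $d$-space,
an isomorphism over $\Delta\ne0$, with the following property.
Every real point has real algebraic local coordinates $w$ in which
$\Delta\circ\sigma$ is a monomial times a unit.
Consider a real point over $z^\circ$.
The conjugates pull back to multivalued holomorphic functions on a small punctured
polydisc $0<|w_j|<\eta$, $j=1,\ldots,d$.

Apply (3) to the arcs on which one $w_j$ tends to $0$ and the other coordinates are
nonzero real constants. It follows that the monodromy around $w_j=0$ has finite order.
Choose signs $\varepsilon_j=\pm1$ and substitute $w_j=\varepsilon_j\zeta_j^N$, where
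$N$ is a common multiple of these orders. Each conjugate becomes single valued.

Expand a conjugate in a Laurent series in $\zeta_j$.
For every choice of positive values of the other variables, only finitely many
negative powers occur, again by (3).
By Baire's theorem, the order of the pole is bounded on an open set of such choices.
By the identity theorem, it is bounded everywhere.
Thus, for some $M$, all conjugates become holomorphic at $\zeta=0$ after
multiplication by $(\zeta_1\cdots\zeta_d)^M$.

The substitution is algebraic and generically invertible, so it preserves linear
equations with algebraic coefficients.
The functions just obtained are therefore the conjugates of the holonomic function
\[
 \tilde f(\zeta)=(\zeta_1\cdots\zeta_d)^M
 f\bigl(\sigma(\varepsilon_1\zeta_1^N,\ldots,\varepsilon_d\zeta_d^N)\bigr).
\]
By Theorem \ref{th:noe}, $\tilde f$ is Noetherian at $0$.
Taking real and imaginary parts of its system, we see that $\tilde f$ is definable in
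$\RN$ on a small cube. Hence $f$ is definable on the image under $\sigma$ of a small
open orthant $0<\varepsilon_jw_j<\eta'$.
Since $\sigma$ is proper, finitely many such images cover a dense subset of a ball
around $z^\circ$. Taking the closure of the graph defines $f$ on this ball.
\QED

\begin{remark}\label{rem:side}\rm
When $d=1$, the proof of (2)$\Rightarrow$(3) uses the definability of $f$ only on
the side of $\gamma(0)$ where the arc lies.
\end{remark}

{\it Proof of Lemma \ref{lem:exp}}\/.
Call a set $S$ of positive elements of $H$ {\it admissible} if it contains
$w_1,\ldots,w_d$, the values $\val a$ $(a\in S)$ are linearly independent over $\QQ$,
and $\log a\in\langle S\rangle$ for all $a\in S$.

Let $S$ be admissible. By Fact \ref{fact:val}, these values span the value group of
$\langle S\rangle$. So a positive element of $\langle S\rangle$ is a product of rational
powers of elements of $S$ and an element of value $0$.
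Since $\log$ is definable in $\RN$ on compact subintervals of $(0,\infty)$, the field
$\langle S\rangle$ is closed under $\log$.

Consider the elements $1/w_j$ and all their iterated logarithms.
They tend to infinity, and of any two of them, one exceeds all powers of the other.
Hence the $w_j$ and these logarithms form an admissible set.
By Zorn's lemma there is a maximal admissible set $S$.

Let $b\in\langle S\rangle$. If $\val e^b$ were outside the value group of
$\langle S\rangle$, then $S\cup\{e^b\}$ would be a larger admissible set.
Thus $\val e^b=\val a$ for a positive $a\in\langle S\rangle$.
Then $b-\log a$ is bounded, and $e^b=a\exp(b-\log a)\in\langle S\rangle$.
So $\langle S\rangle$ is closed under $\exp$ too.
By Fact \ref{fact:terms}, it contains the given element $h\in H_{\rm an}$.

Choose a minimal finite set $S_0\subset S\setminus\{w_1,\ldots,w_d\}$ with
$h\in\langle w,S_0\rangle$. Suppose that $a\in S_0$.
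By the exchange property, $a\in\langle w,h,S_0\setminus\{a\}\rangle$.
Hence $a$ lies in the $\RA$-definable closure of $w$ and $S_0\setminus\{a\}$.
This closure has $d+|S_0|-1$ generators, but it contains $d+|S_0|$ elements with
independent values. This contradicts Fact \ref{fact:val}. Thus $S_0$ is empty.
\QED

\section{Singular Locus of the Fisher-Bingham Integral}\label{sec:fb}

Let $n\ge1$. For a symmetric matrix $x$ of size $n+1$ and a row vector $y$, the
Fisher-Bingham integral on the unit sphere is
\[
 F(x,y)=\int_{S^n}\exp(\xi^Tx\xi+y\xi)\,|d\xi| .
\]
It is entire and holonomic \cite{HGD}.
It satisfies $F(OxO^T,yO^T)=F(x,y)$ for orthogonal $O$, and
$F(x+aI,y)=e^aF(x,y)$.

\begin{theorem}\label{th:fb}
Let $(x^\circ,y^\circ)$ be a real parameter.
\begin{enumerate}
\item[(1)] If $x^\circ$ has $n+1$ distinct eigenvalues, then $F$ is the first entry of
a solution of a rational Pfaffian system without a pole at $(x^\circ,y^\circ)$.
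\item[(2)] If $x^\circ$ has a multiple eigenvalue, then $F$ is not definable in $\RNE$
on any real neighborhood of $(x^\circ,y^\circ)$.
In particular, $F$ is not Noetherian there, and Corollary \ref{cor:blow} applies.
\end{enumerate}
\end{theorem}

{\it Proof}\/.
(1) This is implicit in \cite{HGD}. After a rotation, $x^\circ$ is diagonal.
Let $G$ consist of $F$, the $\partial_{y_i}F$ $(i\le n+1)$ and the
$\partial_{y_i}^2F$ $(i\le n)$.
Lemmas 2 and 3 of \cite{HGD} express the second and third $y$-derivatives of $F$
through $G$ by solving two linear systems.
Their proofs show that both determinants are nonzero at diagonal matrices with
distinct entries. Differentiating once more treats the fourth $y$-derivatives.
The identities $\partial_{x_{ij}}F=\partial_{y_i}\partial_{y_j}F$, in the coordinates
of \cite{HGD}, complete the Pfaffian system.

(2) Suppose that $F$ is definable on a neighborhood.
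Moving $y^\circ$ slightly, we may assume that it has a nonzero component in an
eigenspace of $x^\circ$ of dimension $m\ge2$.
After a shift and a rotation, we have
\[
 x^\circ={\rm diag}(0,\lambda_2,\ldots,\lambda_{n+1}),\qquad y^\circ_1=0,\qquad
 \kappa:=\frac14\sum_{j=2}^m(y_j^\circ)^2>0,
\]
where $\lambda_j=0$ exactly for $j\le m$. Put
$f(t)=F({\rm diag}(t,\lambda_2,\ldots,\lambda_{n+1}),y^\circ)$.
This function is definable near $0$. It is entire, and it is holonomic because
holonomic power series remain so under restriction to a line \cite{Lip}.
We will exhibit a conjugate of $f$ which is not a Puiseux series.

A Gaussian integral in polar coordinates, followed by Laplace inversion, gives the
known representation (\cite{KW}, \cite{KS})
\begin{equation}\label{eq:hankel}
 f(t)=C\int_\Gamma(s-t)^{-1/2}\Psi(s)\,ds,\qquad
 \Psi(s)=e^s\prod_{j=2}^{n+1}(s-\lambda_j)^{-1/2}
 \exp\frac{(y^\circ_j)^2}{4(s-\lambda_j)} .
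\end{equation}
Here $C\ne0$ is a constant, and $\Gamma$ is a Hankel contour which comes from
$-\infty$, runs around a large circle and returns.
The quotient $\Psi'/\Psi$ is rational.
Near $0$ we have $\Psi(s)=s^{-(m-1)/2}e^{\kappa/s}\psi(s)$ with $\psi$ holomorphic and
nonzero. For small $t<0$, fix a branch of $\Psi$ along $[t,0)$ and put
\[
 g(t)=\int_t^0(s-t)^{-1/2}\Psi(s)\,ds .
\]
The integrand has constant argument, so $g(t)\ne0$.
Also $g(t)=O(e^{\kappa/(2t)})$ as $t\to0^-$. Hence $g$ is not a Puiseux series in $-t$.
Up to a constant factor, $g$ is the integral over a loop $\Gamma'$ which leaves $0$
along the negative axis, turns around $t$ and returns the same way.

Let $\ell\in\CC[t]\langle\partial_t\rangle$ annihilate $f$.
Writing $t=s-(s-t)$, we obtain a finite sum
\[
 \ell\,(s-t)^{-1/2}=\sum_{j\le k}p_j(s)(s-t)^{j-1/2}
\]
with polynomials $p_j$ and an integer $k$.
Each $(s-t)^{j-1/2}$ is a constant multiple of $\partial_s^{k-j}(s-t)^{k-1/2}$.
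Integration by parts has no boundary terms on $\Gamma$ or on $\Gamma'$.
It gives one rational function $R$ such that, on both contours,
\begin{equation}\label{eq:parts}
 \ell\int(s-t)^{-1/2}\Psi(s)\,ds=\int(s-t)^{k-1/2}R(s)\Psi(s)\,ds .
\end{equation}

We claim that $R=0$. Otherwise, for large $|s|$ we have a convergent expansion
\[
 s^{k-1/2}R(s)\Psi(s)=e^ss^{-a}\sum_{l\ge0}b_ls^{-l},\qquad b_0\ne0,
\]
with $a$ real. On $\Gamma$, the expression (\ref{eq:parts}) vanishes for all small $t$.
Differentiate it $N$ times at $t=0$ and use Hankel's formula for the gamma function.
For large $N$ this yields
\[
 0=\sum_{l\ge0}\frac{b_l}{(a+N)(a+N+1)\cdots(a+N+l-1)}=b_0+O(1/N),
\]
because the $b_l$ grow at most geometrically. This is a contradiction.

So $R=0$, and (\ref{eq:parts}) on $\Gamma'$ gives $\ell g=0$.
Since $f$ is entire, its reduced system has rational coefficients, and $g$ is a
conjugate of $f$. This contradicts Theorem \ref{th:def}.
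\QED

\begin{remark}\rm
One might hope to avoid $F$ by transporting the maximum likelihood estimate itself
as the data vary. Normalize the parameter $\theta=(x,y)$ by ${\rm tr}\,x=0$.
As a function of the sample moments $\eta$, the estimate is the inverse of the local
analytic isomorphism $\eta=\nabla\log F(\theta)$.
The inverse of a Noetherian local isomorphism is Noetherian: use the chain rule, and
add the old variables and the inverse Jacobian determinant as unknowns.
Moreover $\partial_iF=\eta_iF$.
Hence the estimate is a Noetherian function of the moments exactly where the
estimated matrix $x$ has distinct eigenvalues.
\end{remark}

\section{Further Applications}\label{sec:app}

The failure at the uniform distribution is common to all polynomial exponential
families on compact real algebraic manifolds.

\begin{theorem}\label{th:uniform}
Let $X\subset\RR^k$ be a compact nonsingular real algebraic set with its induced
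volume $|d\xi|$. Let $T:\RR^k\to\RR^d$ be a polynomial map which is not locally
constant on $X$. Then $Z(\theta)=\int_X\exp(\theta\cdot T(\xi))\,|d\xi|$ is not
Noetherian at $\theta=0$.
\end{theorem}

{\it Proof}\/.
Choose a component of $T$ which is not locally constant, and let $\nu$ be the image
of the volume under this component.
If $Z$ is Noetherian at $0$, so is its restriction $f(t)=\int e^{tu}d\nu(u)$.
Outside a finite set, the density of $\nu$ is a period of an algebraic form over the
fibers. By the regularity of the Gauss-Manin connection \cite{Del}, on each of the
remaining intervals it satisfies a linear equation over $\CC(u)$ with only regular
singularities, infinity included.
A common multiple of these operators, multiplied by a suitable polynomial,
annihilates the distribution $\nu$. Hence the entire function $f$ is holonomic.

By Theorem \ref{th:noe}(3), all derivatives of $f$ lie in a finitely generated module
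over the ring of rational functions regular at $0$.
So $f$ is annihilated by an operator $\sum_{j\le N}p_j(t)\partial_t^j$ with
polynomial coefficients and $p_N(0)\ne0$.
Let $\rho$ be the density on an interval where it is analytic and nonzero.
Then $\sum_{j\le N}p_j(-\partial_u)(u^j\rho)=0$.

Continue $\rho$ to a neighborhood of infinity and expand it in terms
$u^\alpha(\log u)^l$. In one class of exponents modulo ${\bf Z}$, take the highest
$\alpha$ which occurs, and the highest $l$ for this $\alpha$.
Let $b\ne0$ be the coefficient.
In the last equation, the coefficient of $u^{\alpha+N}(\log u)^l$ is $p_N(0)b\ne0$.
This is a contradiction.
\QED

\begin{example}\rm
The moments of $4\xi_1^2$ for the uniform distribution on $S^3$ are the Catalan
numbers $C_k$. Hence $\sum C_kt^k/k!$ is not a constructible differentially algebraic
series in the sense of \cite{BR}, although its derivatives at $0$ are integers.
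\end{example}

\begin{example}\rm
The normalizing constant of the von Mises distribution is $2\pi I_0(t)$.
The entire function $I_0$ has infinitely many zeros, so $I_0'/I_0$ is not rational
and $r=2$. The conjugate $K_0$ has a logarithm at $0$.
Thus $I_0$ is not definable in $\RNE$ near $0$, even though $\log$ is.
\end{example}

\begin{example}\rm
Let $h(z)={}_2F_1(\frac12,\frac12;1;z)$.
Because of the logarithmic growth of $h$ at $1$, the quotient $h'/h$ is not algebraic.
So $r=2$, and $h(1-z)$ is a conjugate with a logarithm at $0$.
By Theorem \ref{th:def} and Remark \ref{rem:side}, $h$ is not definable in $\RNE$ on
any interval $(0,\eta)$.

It follows that the modular function $j(\sqrt{-1}\,u)$, $u\ge1$, is not definable in
$\RNE$. Indeed, the modular lambda function $\lambda=\lambda(\sqrt{-1}\,u)$ is algebraic
in $j$, tends to $0$, and satisfies
$d\lambda/du=-\pi\lambda(1-\lambda)h(\lambda)^2$.
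Binyamini \cite{Bin} defines period maps in a structure generated by $\exp$ and by
solutions of algebraic systems with logarithmic singularities.
This example shows that nonsingular systems on compact boxes cannot replace those systems.
\end{example}

\section{Appendix: Introduction to Definable Functions}

Suppose that the real field is expanded by a family of functions.
A set is {\it definable} if it is described by a formula built from these functions,
real constants, $+$, $\times$, $<$, logical connectives and quantifiers over $\RR$.
A function is definable if its graph is.
Compositions, inverses, derivatives and limits of definable functions are definable.
Integrals depending on parameters need not be.

The structure $\RA$ is obtained from the restrictions to cubes $[-1,1]^k$ of all
functions real analytic near the cube, and $\RAE$ is its expansion by $\exp$.
These structures are o-minimal \cite{vdD86}, \cite{DMM}, and hence so are $\RN$ and $\RNE$.
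We use the standard consequences: cell decomposition, generic smoothness of definable
functions, and the exchange property of definable closure.

\begin{fact}[\cite{vdD86}]\label{fact:an}
A function of one variable definable in $\RA$ is a Puiseux series for small $t>0$.
In particular, $\RA$ and $\RN$ are polynomially bounded with field of exponents $\QQ$.
\end{fact}

A {\it thin cell} is a set of the form
\[
 0<w_1<\eta_1,\quad 0<w_2<\eta_2(w_1),\quad\ldots,\quad
 0<w_d<\eta_d(w_1,\ldots,w_{d-1}),
\]
where the $\eta_j$ are positive, continuous and definable in $\RAE$.
By cell decomposition, a definable set either contains a thin cell or is disjoint
from one. Identify two $\RAE$-definable functions when they agree on a thin cell.
The classes form an ordered field $H$, which is an elementary extension of $\RAE$.
Every bounded element of $H$ has a real limit.
We write $\val$ for the valuation of $H$ whose valuation ring consists of the bounded
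elements.

\begin{fact}[Wilkie's inequality, \cite{vdD97}]\label{fact:val}
Take the closure of $k$ elements of $H$ under the functions definable in $\RN$, or
under those definable in $\RA$. Its value group has dimension at most $k$ over $\QQ$.
\end{fact}

\begin{fact}[{\cite[Theorem B]{DS}}]\label{fact:terms}
Every function definable in $\RNE$ is given piecewise by compositions of $\exp$, $\log$
and functions definable in $\RN$.
\end{fact}

The theorem of \cite{DS} holds for every polynomially bounded o-minimal expansion of
the real field which defines $\exp$ on $[0,1]$, and $\RN$ is such an expansion.

\begin{fact}[{\cite{Gab}, \cite[Section 4]{JW}}]\label{fact:implicit}
Let $z\in H^d$ and $a\in\langle z\rangle$.
Let $\tau$ apply $b\mapsto2b/(1+b^2)$ to each coordinate.
There are $v\in\langle z\rangle^m$ with $v_1=a$, a real solution $\varphi$ of a
polynomial system {\rm(\ref{eq:noe})} near $[-1,1]^{d+m}$, and real polynomials
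$E=(E_1,\ldots,E_m)$ such that $v$ is a zero of
\[
 v\mapsto E\bigl(z,v,\varphi(\tau(z,v))\bigr)
\]
with nonzero Jacobian determinant.
\end{fact}

Let us explain how the cited results give this form.
Gabrielov \cite{Gab} proves model completeness for every family of restricted analytic
functions generating algebras closed under differentiation. This applies to $\RN$.
Since $\tau$ maps $\RR$ onto $[-1,1]$, the same structure is model complete with the
globally smooth functions $\varphi_j\circ\tau$ and $1/(1+b^2)$ as basic functions.
The algebras generated by these functions and the coordinates are again closed under
differentiation.

For a polynomially bounded, model complete o-minimal structure of this kind,
Jones and Wilkie \cite{JW} show that each element definable from $z$ is a coordinate
of a nonsingular zero of a square system from these algebras, with parameters $z$.
Such a zero is isolated, so its coordinates lie in $\langle z\rangle$.
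Clearing denominators gives the statement above.

\end{document}
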